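# A sharp Markowitz bound for power generation portfolios with a random merit order and nonnegatively correlated Gaussian costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Portfolio studies of power generation usually treat the fuel mix as a decision. A planner, however, decides only capacities. Output follows the merit order, which fuel prices may reverse. We determine how much this matters for cost risk when demand is deterministic, the number of technologies is arbitrary, and operating costs are jointly normal with nonnegative correlations.

Markowitz portfolios turn out to correspond one-to-one to fleets without overcapacity. The portfolio weights are a fixed blend of expected energy shares and capacity shares. The fleet's operating cost never exceeds that of its portfolio, and its standard deviation is at most $\kappa(Q)$ times as large. Here $\kappa$ is an explicit function of the load factor $Q$ alone, with $\kappa(Q)\approx1+0.171(1-Q)/Q$ for $Q\ge0.64$. No fleet, whatever its overcapacity, is less risky than the minimum-variance Markowitz portfolio. For every $Q$, the factor $\kappa(Q)$ is the exact worst-case ratio of the two minimal risks over all load curves and cost distributions in this class.

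For a positive base load, we also approximate the non-convex mean-variance problem, including investment costs, by convex programs. At fixed accuracy, polynomially many suffice to match all fleets with bounded total capacity and capacity factors bounded away from zero. If negative correlations are allowed, the minimal risk is NP-hard to approximate within any constant factor.

*Keywords: power plant investments, peak load pricing, mean-variance portfolio theory, merit order, noise stability*

*JEL-Classification: G11, L94, Q43, C61*

## 1. Introduction

Power plants are built for decades, and over such horizons the ranking of their operating costs can change many times. Policies for fuel diversification are nevertheless often assessed with the formula of Markowitz (1952), as if each technology supplied a fixed share of demand (cf. Bar-Lev and Katz, 1976; Awerbuch and Berger, 2003). This raises two questions. Can any actual fleet deliver the low risk that the formula promises? And can a flexible fleet with spare capacity do better?

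Gotham et al. (2009) and Delarue et al. (2011) bring load patterns and dispatch constraints into portfolio models. Sunderkötter and Weber (2012) treat many technologies with a stable merit order. The closest work, and our starting point, is Sunderkötter and Weber (2011), who allow reversals between two technologies. They derive optimality conditions for the resulting non-convex problem. They also find numerically that reversals can shift the efficient mix considerably, and that risk aversion makes overcapacity less attractive. For general two-stage programs, Ahmed (2006) shows that the mean-variance criterion is computationally intractable. We know of no earlier bound on the gap between the Markowitz risk and the risk attainable under a random merit order.

This article determines the worst-case gap for deterministic demand and nonnegatively correlated normal costs.

- **Implementation.** Every Markowitz portfolio can be implemented by a fleet without overcapacity. Operating cost rises in no state, and its standard deviation rises by at most a factor $\kappa(Q)$. The factor does not depend on the number of technologies, their expected costs and volatilities, or the likelihood of reversals. At load factor $Q=0.7$ it is about $1.073$.
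- **Sharpness.** For every load factor there are markets in which all fleets, with or without overcapacity, incur this factor up to an arbitrarily small error.

These two results concern operating costs. We supplement them with an approximation scheme that includes investment costs and requires a positive base load and a bound on total capacity. A hardness result shows that the restriction on correlations cannot be dropped.

Our risk estimate follows the semigroup proof of Talagrand's variance inequality (cf. Talagrand, 1994; Ledoux, 2019), with the theorem of Borell (1985) in place of hypercontractivity. The accompanying lower bound is due to Cacoullos (1982). The approximation scheme borrows the idea of enumerating small samples from Lipton et al. (2003).

Section 2 presents the model and the main results. Section 3 treats the computation of efficient fleets, Section 4 gives numerical values, and Section 5 concludes. Proofs are collected in Appendix B.

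## 2. Portfolio risk with many technologies and a random merit order

### 2.1. The risk-adjusted investment problem

We use the model of Sunderkötter and Weber (2011) with $n$ technologies. The planning period and peak demand are normalized to one. The load duration curve $D:[0,1]\to[0,1]$ is nonincreasing, with $D(0)=1$ and load factor $Q=\int_0^1D(t)\,dt\in(0,1)$. Let $R(k)$ be the length of time during which demand exceeds $k\in\mathbb R$, and put $F(k)=\int_0^kR(y)\,dy$.

A *fleet* is a capacity vector $K\in\mathbb R_+^n$ with $|K|:=\sum_uK_u\ge1$. It has *overcapacity* if $|K|>1$. Specific investment costs are $b\in\mathbb R^n_+$. Specific operating costs $c\sim\mathcal N(\mu,\Sigma)$ are revealed after investment. Outputs $y_u(t)\in[0,K_u]$ with $\sum_uy_u(t)=D(t)$ are then chosen at least cost.

Rank the technologies by $c_u$, breaking ties by index, and let $P_u(K,c)$ be the capacity ranked before $u$. Energy output and total operating cost are

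$$q_u(K,c)=F(P_u+K_u)-F(P_u),\qquad C(K,c)=c\cdot q(K,c).\tag{1}$$

As the value of a linear program, $C$ is concave in $c$, and it is convex and nonincreasing in $K$. Write $\bar q=\mathbf E[q]$, and let $\alpha_u=\bar q_u/K_u$ be the expected capacity factor, with $\alpha_u=0$ if $K_u=0$. The *risk* of a fleet is $S(K)=\operatorname{Var}[C(K,c)]^{1/2}$. A planner with risk aversion $A\ge0$ minimizes

$$L(K)=b\cdot K+\mathbf E[C(K,c)]+\tfrac A2S(K)^2.\tag{2}$$

A *Markowitz portfolio* is a vector of fixed energy shares $x\in\Delta:=\{x\in\mathbb R^n_+:|x|=1\}$. Its operating cost is $Q\,c\cdot x$ and its risk is $Q\|x\|_\Sigma$, where $\|x\|_\Sigma=(x^\top\Sigma x)^{1/2}$. Our upper bounds require

$$\Sigma_{uv}\ge0\quad\text{for all }u,v.\tag{N}$$

This holds, for example, if operating costs are nonnegative combinations of nonnegatively correlated fuel and carbon prices. Under (N), $\|\cdot\|_\Sigma$ is nondecreasing in each coordinate on $\mathbb R^n_+$.

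### 2.2. The risk of a given fleet

Let $X$ be standard normal, with density $\varphi$ and distribution function $\Phi$. Define

$$s(\alpha)=\operatorname{Var}\big[\min\{X,\Phi^{-1}(\alpha)\}\big]^{1/2},\qquad \gamma=\max_{0<\alpha<1}\frac{s(\alpha)-\alpha}{1-\alpha},\tag{3}$$

with $s(0)=0$ and $s(1)=1$. Appendix B.1 shows that the maximum is attained at a unique point $\alpha^*$. Numerically, $\gamma\approx0.1708$ and $\alpha^*\approx0.631$.

**Proposition 2.1** (Risk of a fleet). *Every fleet satisfies $S(K)\ge\|\bar q\|_\Sigma$. Under (N), it also satisfies*

$$S(K)\le\big\|(K_us(\alpha_u))_u\big\|_\Sigma\le\|\bar q+\gamma(K-\bar q)\|_\Sigma.\tag{4}$$

Reversals are thus safely accounted for by adding about 17% of each technology's idle capacity to its expected output.

Some such correction is necessary. Take $D(t)=Q$ for $t>0$, a riskless second technology, $K_1\le\min\{Q,1-Q\}$ and $K_2=1-K_1$. Then $C$ equals $K_1\min\{c_1,c_2\}$ plus a constant. The first inequality in (4) is an equality, and $S(K)/\|\bar q\|_\Sigma=s(\alpha_1)/\alpha_1$. This ratio is unbounded as reversals become rare.

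### 2.3. Implementation of Markowitz portfolios

The example shows that expected energy shares can understate risk by any factor. Capacity shares are safe, but setting $K=x$ and using $s\le1$ in (4) gives only the factor $1/Q$. The appropriate weights lie between the two.

Let $m_0+m_1\alpha$ be the tangent to $s$ at $\min\{Q,\alpha^*\}$, and set

$$\kappa(Q)=\frac{m_0+m_1Q}{Q}=\begin{cases}s(Q)/Q,&Q\le\alpha^*,\\[2pt]1+\gamma(1-Q)/Q,&Q\ge\alpha^*,\end{cases}\qquad\theta=\frac{m_1}{\kappa(Q)}\in(0,1).\tag{5}$$

**Proposition 2.2** (Implementation). *Assume (N). For every $x\in\Delta$ there is exactly one fleet $K$ without overcapacity such that*

$$x=\theta\,\frac{\bar q(K)}{Q}+(1-\theta)K.\tag{6}$$

*This fleet satisfies*

1. *$C(K,c)\le Q\,c\cdot x$ for every $c\in\mathbb R^n$;*
2. *$S(K)\le\kappa(Q)\,Q\|x\|_\Sigma$;*
3. *$\bar q_u\le\kappa(Q)\,Qx_u$ for every $u$.*

*From any starting point in $\mathbb R_+^n$, the iteration*

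$$K\mapsto\frac{\kappa(Q)Qx+m_1\big(K-\bar q(K)\big)}{m_0+m_1}\tag{7}$$

*converges geometrically to this fleet. Here (1) is used to define $\bar q(K)$ also when $|K|<1$.*

The right side of (6) lies in $\Delta$ whenever $K$ does, so the correspondence is a bijection. Its effect on investment costs follows directly from (6):

$$b\cdot K-b\cdot x=-\frac\theta Q\sum_uK_ub_u(\alpha_u-Q).\tag{8}$$

The sum is the capacity-weighted covariance of investment costs and capacity factors. Suppose it is nonnegative, as it is when the more capital-intensive plants run longer. Then the fleet's total cost is in every state at most $b\cdot x+Q\,c\cdot x$, which is the cost of $x$ levelized at the system load factor.

### 2.4. The variance-efficient fleet and the role of overcapacity

Define the minimal risks of portfolios, of all fleets, and of fleets without overcapacity:

$$S_M=Q\min_{x\in\Delta}\|x\|_\Sigma,\qquad S^*=\min_{|K|\ge1}S(K),\qquad S_1^*=\min_{|K|=1}S(K).$$

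A fixed dispatch order can produce any energy mix. Hence $S_M$ is also the minimal risk computed by a planner who ignores reversals.

**Proposition 2.3** (Exact worst case). *Under (N),*

$$S_M\le S^*\le S_1^*\le\kappa(Q)S_M.\tag{9}$$

*For every $Q\in(0,1)$ and $\varepsilon>0$, there are a smooth, strictly decreasing load curve with load factor $Q$ and finitely many technologies with independent normal costs such that $S_M>0$ and*

$$S^*>(\kappa(Q)-\varepsilon)S_M.\tag{10}$$

Consequently no rule for turning portfolios into fleets can guarantee a smaller factor, even if it may build overcapacity.

The extremal markets explain the two branches of (5). For $Q\le\alpha^*$ they consist of many independent, identically distributed technologies. For $Q>\alpha^*$ they also contain one base load technology that almost never changes rank.

Under (N), the results also limit the use of overcapacity as insurance. Given any fleet $K^\circ$, apply Proposition 2.2 to $x=\bar q(K^\circ)/Q$. By Proposition 2.1, the resulting fleet has no overcapacity and has risk at most $\kappa(Q)S(K^\circ)$.

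## 3. Computation of cost-risk efficient fleets

### 3.1. Reduction to convex programs

Rule (6) controls risk, but it does not optimize the trade-off in (2). That trade-off can be approximated with more effort.

**Proposition 3.1** (Approximation scheme). *Assume (N) and $d:=D(1)>0$. Let $M\ge1$, $\varepsilon\in(0,1]$, $\delta\in(0,\frac12]$ and*

$$N=\big\lceil64M^2\ln(1/\delta)/(\varepsilon d)^2\big\rceil.$$

*Solving at most $(n+1)^N$ explicit convex programs in $n$ variables yields a fleet $K'$ such that, for every fleet $K$ with $|K|\le M$,*

$$L(K')\le(1+\varepsilon)\,b\cdot K+\mathbf E[C(K,c)]+\tfrac A2(1+\varepsilon)^2\big(S(K)+2\delta\|K\|_\Sigma\big)^2.\tag{11}$$

Suppose every technology installed in $K$ has a capacity factor of at least $\underline\alpha>0$. Then $\|K\|_\Sigma\le S(K)/\underline\alpha$ by Proposition 2.1. If also $\mathbf E[C(K,c)]\ge0$, the choice $\delta=\varepsilon\underline\alpha/2$ gives $L(K')\le(1+\varepsilon)^4L(K)$.

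The number of programs does not depend on $A$, $b$, $\mu$ or $\Sigma$. Their data are Gaussian integrals, and we do not estimate the cost of evaluating them.

### 3.2. Negative correlations

Without (N), no efficiently computable benchmark can take the place of $S_M$ in (9), unless P = NP.

**Proposition 3.2** (Hardness). *Fix $D(t)=1-t/2$ and $J\ge1$. Given rational $\mu$ and $\Sigma$, it is NP-hard to compute a number between $S^*$ and $JS^*$. Under (N), it remains NP-hard to decide whether $(S^*)^2$ exceeds a given rational number.*

## 4. Application: Size of the correction at typical load factors

Table 1 evaluates (5). Throughout the range shown, the portfolio weights consist of roughly three quarters energy shares and one quarter capacity shares.

Table 1: Worst-case risk ratio and weight of energy shares (rounded).

| Load factor $Q$ | 0.3 | 0.4 | 0.5 | 0.6 | 0.7 | 0.8 | 0.9 |
|---|---|---|---|---|---|---|---|
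| $\kappa(Q)$ | 1.350 | 1.241 | 1.168 | 1.114 | 1.073 | 1.043 | 1.019 |
| $\theta$ | 0.70 | 0.72 | 0.73 | 0.75 | 0.77 | 0.80 | 0.81 |

In the German case study of Sunderkötter and Weber (2011), coal and gas costs are positively correlated, and load ranges from 35,031 MW to 78,332 MW. For illustration, a linear curve between these values has $Q\approx0.72$ and $\kappa(Q)\approx1.065$.

At this load factor, reversals raise the minimal risk by less than 7%, and no amount of overcapacity lowers it by as much as 7%. Both statements remain true if any number of technologies is added, provided costs remain normal and satisfy (N). They also hold whether the covariances are calibrated to a random walk or to mean reversion.

## 5. Concluding remarks

For nonnegatively correlated normal costs and deterministic demand, the Markowitz model determines the minimal cost risk of a power system up to the factor $\kappa(Q)$. Two points matter for its use:

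- Portfolio weights should be read as the blend (6). Read as expected energy shares, they can understate a fleet's risk without limit.
- The guarantee weakens as the load factor falls. This is relevant when $D$ is the residual demand left by wind and solar generation.

The factor is sharp when only the load factor is prescribed. We have not determined the best factor for each individual load curve, nor the largest possible ratio $S_1^*/S^*$.

## Appendix A. Symbols and model notation

| Symbol | Meaning |
|---|---|
| $D$, $Q$ | Load duration curve, load factor |
| $R$, $F$ | Duration of a load level and its integral |
| $K_u$, $P_u$ | Capacity of technology $u$, capacity ranked before it |
| $b_u$, $c_u$ | Specific investment and operating costs |
| $q_u$, $\bar q_u$, $\alpha_u$ | Energy, expected energy, expected capacity factor |
| $C$, $S$, $L$ | Operating cost, its standard deviation, planner's objective |
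| $x$, $\Delta$ | Markowitz portfolio, unit simplex |
| $s$, $\gamma$, $\alpha^*$ | Function, maximum and maximizer in (3) |
| $\kappa$, $\theta$ | Risk factor and blending weight in (5) |

## Appendix B. Mathematical appendix

### Appendix B.1. Properties of the function $s$

Put $V=s^2$ and $\bar\Phi=1-\Phi$.

**Lemma B.1.**

*(a) The maximum in (3) is positive and is attained at a unique point $\alpha^*$.*

*(b) For $0<\beta\le\alpha^*$, the tangent to $s$ at $\beta$ has positive slope and positive intercept, and it lies above $s$ on $[0,1]$.*

*(c) For $r>0$, the function $G(e)=(e+r)^2V\big(e/(e+r)\big)$ is convex on $[0,\infty)$.*

*Proof.* Write $\alpha=\Phi(z)$ and $I_j(z)=\int_0^\infty\xi^j\varphi(z-\xi)\,d\xi$. Then

$$I_1=z\Phi+\varphi,\quad I_2=\Phi+zI_1,\quad \frac{dI_1}{dz}=\Phi,\quad\frac{dI_2}{dz}=2I_1,\quad V=I_2-I_1^2.$$

Differentiation with respect to $\alpha$ gives

$$V'=\frac{2\bar\Phi I_1}{\varphi},\qquad V''=\frac{2(\bar\Phi I_2-\varphi I_1)}{\varphi^2},\qquad V'''=\frac{4H(z)}{\varphi^3},\tag{B.1}$$

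where

$$H(z)=\bar\Phi(z)I_1(z)-I_2(z)I_1(-z)=\int_0^\infty\!\!\int_0^\infty\xi(1-\xi\zeta)\varphi(z-\xi)\varphi(z+\zeta)\,d\xi\,d\zeta.$$

Substitute $w=\xi-\zeta$ and $p=\xi\zeta$. The Jacobian is $\xi+\zeta=\sqrt{w^2+4p}$, and

$$\frac{\xi}{\xi+\zeta}=\frac12+\frac{w}{2\sqrt{w^2+4p}}.$$

Since $\int_0^\infty(1-p)e^{-p}dp=0$, we obtain

$$H(z)=\varphi(z)^2\int_0^\infty w\sinh(zw)\,e^{-w^2/2}\int_0^\infty\frac{(1-p)e^{-p}}{\sqrt{w^2+4p}}\,dp\,dw.$$

Integration by parts turns the inner integral into $2\int_0^\infty pe^{-p}(w^2+4p)^{-3/2}dp>0$. Thus $V'''$ has the sign of $z$.

The function $4s^3s''=2VV''-(V')^2$ has derivative $2VV'''$. It therefore decreases strictly on $(0,\frac12)$ and increases strictly on $(\frac12,1)$. It tends to zero as $\alpha\to0$, by (B.1) and the bounds $I_j\le j!\,\varphi/|z|^{j+1}$ for $z<0$. Hence there is $\alpha_0\in(\frac12,1]$ with $s''<0$ on $(0,\alpha_0)$ and $s''>0$ on $(\alpha_0,1)$.

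(a) By (B.1), $s'\to1$ as $\alpha\to1$. So the quotient in (3) tends to zero at both endpoints. It is positive at $\frac12$, since $V(\frac12)=\frac12-\frac1{2\pi}>\frac14$. A maximizer therefore exists. At any maximizer the line $\alpha+\gamma(1-\alpha)$ touches $s$ from above, so $s'=1-\gamma$ and $s''\le0$ there. Strict concavity on $[0,\alpha_0]$ gives uniqueness.

(b) The slope is positive by (B.1). The intercept is positive by strict concavity and $s(0)=0$. On $[0,\alpha^*]$ the tangent lies above $s$ by concavity. Its slope is at least $1-\gamma$, so on $[\alpha^*,1]$ it lies above $\alpha+\gamma(1-\alpha)\ge s(\alpha)$.

(c) With $\alpha=e/(e+r)$ we have $G'(e)=r\big(V'+2V/(1-\alpha)\big)$. By (B.1), the derivative of the bracket with respect to $\alpha$ is

$$\frac{2\bar\Phi I_2}{\varphi^2}+\frac{2I_1}{\varphi}+\frac{2V}{\bar\Phi^2}>0.\qquad\square$$

### Appendix B.2. The risk of a given fleet

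Let $Z,Z'$ be independent standard normal vectors, let $Z_t=tZ+\sqrt{1-t^2}Z'$, and define

$$\langle f,g\rangle=\int_0^1\mathbf E[f(Z)g(Z_t)]\,dt.$$

This form is symmetric and positive semidefinite. It satisfies $\langle f,1\rangle=\mathbf E[f]$ and $\langle f,f\rangle\le\mathbf E[f^2]$. We use two known results.

*Covariance identity* (see Bobkov et al., 2001). For Lipschitz functions $f$ and $g$,

$$\operatorname{Cov}[f(Z),g(Z)]=\sum_i\langle\partial_if,\partial_ig\rangle.\tag{B.2}$$

*Borell's theorem* (Borell, 1985; see Mossel and Neeman, 2015, Theorem 1.2 and inequality (1.4)). Let $0<t<1$. Among measurable $[0,1]$-valued functions $f$ with mean $\alpha$, the quantity $\mathbf E[f(Z)f(Z_t)]$ is maximal for the indicator of a half-space of measure $\alpha$.

Applying (B.2) to $\min\{X,\Phi^{-1}(\alpha)\}$ shows that such an indicator has $\langle f,f\rangle=V(\alpha)$. Therefore

$$\langle f,f\rangle\le s(\mathbf E[f])^2\quad\text{whenever }0\le f\le1.\tag{B.3}$$

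*Proof of Proposition 2.1.* Write $c=\mu+\Gamma Z$ with $\Gamma\Gamma^\top=\Sigma$. As a function of $Z$, the cost $C$ is concave and Lipschitz. The vector $\Gamma^\top q$ is a supergradient everywhere, and hence the gradient almost everywhere. By (B.2),

$$S(K)^2=\sum_{u,v}\Sigma_{uv}\langle q_u,q_v\rangle=\|\bar q\|_\Sigma^2+\sum_{u,v}\Sigma_{uv}\langle q_u-\bar q_u,q_v-\bar q_v\rangle.\tag{B.4}$$

The last sum is the trace of a product of two positive semidefinite matrices, so it is nonnegative. This proves the lower bound.

Since $0\le q_u\le K_u$, the Cauchy–Schwarz inequality and (B.3) give

$$\langle q_u,q_v\rangle\le K_us(\alpha_u)\,K_vs(\alpha_v).$$

Under (N), inserting this in (B.4) proves the first inequality in (4). The second follows from $s(\alpha)\le\alpha+\gamma(1-\alpha)$. $\square$

### Appendix B.3. Implementation of Markowitz portfolios

*Proof of Proposition 2.2.* Fix $c$ and consider the idle capacities $K_u-q_u(K,c)$ for $K\in\mathbb R_+^n$. Each is nondecreasing in $K_u$ because $R\le1$. Each is nondecreasing in every other capacity because $F$ is concave. Their sum is $|K|-F(|K|)$.

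Raising one capacity by $h$ therefore changes the vector of idle capacities by at most $h$ in the $\ell^1$ norm. Changing coordinates one at a time and taking expectations shows that $K\mapsto K-\bar q(K)$ is nonexpansive in $\ell^1$.

By Lemma B.1(b), $m_0,m_1>0$. Thus (7) is a contraction of $\mathbb R_+^n$ into itself, with modulus $m_1/(m_0+m_1)$. Its unique fixed point is characterized by

$$m_0K+m_1\bar q(K)=\kappa(Q)Qx,\tag{B.5}$$

which is equivalent to (6). Summing over $u$ gives $m_0|K|+m_1F(|K|)=m_0+m_1F(1)$. The left side increases strictly in $|K|$, so $|K|=1$.

The energy vectors of feasible dispatches form a convex set that does not depend on $c$. This set contains $\bar q$, which is an average of finitely many merit-order dispatches. It also contains $QK$, which is produced by $y_u(t)=K_uD(t)$. Hence it contains $Qx=\theta\bar q+(1-\theta)QK$. Since $C$ is the least cost, statement 1 follows.

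By Lemma B.1(b) and (B.5),

$$K_us(\alpha_u)\le K_u(m_0+m_1\alpha_u)=\kappa(Q)Qx_u.$$

Statement 2 now follows from (4). Finally, $\alpha\le m_0+m_1\alpha$ holds at $\alpha=0$ and $\alpha=1$, and hence on $[0,1]$. This gives statement 3. $\square$

### Appendix B.4. The exact worst case

A lower bound on $S^*$ must cover very unequal and very large fleets. The next lemma does so.

**Lemma B.2.** *Fix $r>0$. For each $n$, let $n$ technologies with costs $\sqrt nX_u$ serve a constant demand $e_n\in(0,1]$, where the $X_u$ are independent standard normal variables. Let their capacities be arbitrary, subject to a total of at least $e_n+r$, and let $C_n$ be the least operating cost. If $e_n\to e>0$, then $\liminf_n\operatorname{Var}[C_n]\ge G(e)$.*

*Proof.* Passing to a subsequence, we may assume that $\operatorname{Var}[C_n]$ converges to the lower limit and is bounded by a constant $B$. Put

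$$p=\frac e{e+r},\qquad z=\Phi^{-1}(p),\qquad Y=\sum_uK_u\mathbf 1_{\{X_u\le z\}},\qquad\delta_n=\mathbf E[(e_n-Y)_+].$$

Thus $\delta_n$ is the expected energy supplied by technologies with $X_u>z$.

*Step 1: $\delta_n\to0$.* Let $Y_u\le Y$ be the sum $Y$ without its $u$-th term. On the event $X_u\le z$ we have $P_u\le Y_u$, and so

$$q_u=\min\{K_u,(e_n-P_u)_+\}\ge\min\{K_u,1\}\,(e_n-Y_u)_+.$$

Since $Y_u$ is independent of $X_u$, this gives $\bar q_u\ge p\min\{K_u,1\}\delta_n$. On the other hand, (B.4) gives $n\bar q_u^2\le B$.

Suppose $\delta_n$ stays bounded away from zero along a subsequence. Then $\max_uK_u\to0$ along it. The variable $Y'=(e_n+r)Y/|K|\le Y$ has mean $p(e_n+r)\to e$ and variance at most $(e_n+r)\max_uK_u\to0$. Hence $\delta_n\le\mathbf E[(e_n-Y')_+]\to0$, a contradiction.

*Step 2: a test variable.* Let $T=n^{-1/2}\sum_u\min\{X_u,z\}$, so that $\operatorname{Var}[T]=V(p)$. By (B.2),

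$$\operatorname{Cov}[C_n,T]=\sum_u\mathbf E[q_u\tau(X_u)],\qquad\tau(y)=\int_0^1\Phi\Big(\frac{z-ty}{\sqrt{1-t^2}}\Big)dt.$$

The same identity gives $\mathbf E[\tau(X)\mathbf 1_{\{X\le z\}}]=V(p)$.

The functions $\tau(y)$ and $\mathbf E[q_u\mid X_u=y]$ are nonnegative and nonincreasing in $y$. They are therefore nonnegatively correlated under the law of $X_u$ conditioned on $X_u\le z$. It follows that

$$\mathbf E[q_u\tau(X_u)]\ge\frac{V(p)}p\,\mathbf E[q_u\mathbf 1_{\{X_u\le z\}}].$$

Summation yields $\operatorname{Cov}[C_n,T]\ge(e_n-\delta_n)V(p)/p$. By the Cauchy–Schwarz inequality,

$$\operatorname{Var}[C_n]\ge(e_n-\delta_n)^2V(p)/p^2\longrightarrow G(e).\qquad\square$$

*Proof of Proposition 2.3.* The first inequality in (9) follows from Proposition 2.1 and $\bar q/Q\in\Delta$. The second is immediate, and the third follows from Proposition 2.2.

For (10), we first use the curve with $D(0)=1$ and $D(t)=Q$ for $t>0$. Put $r=1-Q$.

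*Case I: $Q\le\alpha^*$.* Take the technologies of Lemma B.2 with $e_n=Q$. Then $S_M=Q$. Applied to minimum-risk fleets, the lemma gives $\liminf_nS^*\ge s(Q)=\kappa(Q)S_M$.

*Case II: $Q>\alpha^*$.* Put

$$e^*=\frac{r\alpha^*}{1-\alpha^*}<Q,\qquad k^*=Q-e^*,\qquad y^*=e^*+\gamma r,\qquad\sigma^2=\frac{y^*}{k^*}.$$

Note that $k^*+y^*=\kappa(Q)Q$. Add a technology $0$ with cost $c_0=-\Lambda_n+\sigma X_0$, where $X_0$ is a further independent standard normal variable. For every $n$ and $\Lambda_n$,

$$S_M^2=\frac{Q^2}{1+\sigma^{-2}}=\frac{Qy^*}{\kappa(Q)}.\tag{B.6}$$

Let $C^\circ$ be the cost if technology $0$ is always dispatched first. Lowering $c_0$ until it is the smallest cost makes that dispatch optimal. Hence

$$0\le C^\circ-C\le\Big(c_0-\min_{u\ge1}c_u\Big)_+.$$

Choose $\Lambda_n$ so large that the right side has $L^2$ norm at most $1/n$. This bound is uniform in $K$, so it suffices to estimate $\operatorname{Var}[C^\circ]$.

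Take any sequence of fleets. Technology $0$ leaves the demand $e_n=(Q-K_0)_+$ to the others. If $e_n>0$, their total capacity is at least $1-K_0=e_n+r$. By independence,

$$\operatorname{Var}[C^\circ]=\sigma^2(Q-e_n)^2+\operatorname{Var}[C_n].$$

Along any subsequence with $e_n\to e\in[0,Q]$, Lemma B.2 gives

$$\liminf_n\operatorname{Var}[C^\circ]\ge\sigma^2(Q-e)^2+G(e).\tag{B.7}$$

For $e=0$ this holds trivially, since $G(0)=0$.

By (3), $\sqrt{G(e)}\le e+\gamma r$, with equality at $e^*$. Hence $G(e^*)=(y^*)^2$ and $G'(e^*)=2y^*$. The right side of (B.7) is convex by Lemma B.1(c), and its derivative at $e^*$ is $-2\sigma^2k^*+2y^*=0$. Its minimum is therefore

$$y^*(k^*+y^*)=\kappa(Q)Qy^*=\kappa(Q)^2S_M^2,$$

where the last step uses (B.6). Again $\liminf_nS^*\ge\kappa(Q)S_M$.

*Smoothing.* In either case, fix $n$ for which (10) holds. Approximate $D$ in $L^1$ by smooth, strictly decreasing curves $\tilde D$ with peak one and integral $Q$. For every fleet, the cost changes by at most $\|D-\tilde D\|_{L^1}\max_u|c_u|$, while $S_M$ is unchanged. So (10) persists for a sufficiently close approximation. $\square$

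### Appendix B.5. Reduction to convex programs

*Proof of Proposition 3.1.* For a vector $f=(f_u)$ of square-integrable functions of $Z$, put

$$\|f\|_*^2=\sum_{u,v}\Sigma_{uv}\langle f_u,f_v\rangle.$$

This defines a seminorm, and $S(K)=\|q\|_*$ by (B.4). Under (N), the seminorm is monotone on vectors of nonnegative functions. For any event $\mathcal B$,

$$\|K\mathbf 1_{\mathcal B}\|_*\le\mathbf P(\mathcal B)^{1/2}\|K\|_\Sigma.\tag{B.8}$$

Write $q_u=K_uh_u(K,c)$, where $h_u(K,c)=\int_0^1R(P_u(K,c)+tK_u)\,dt$.

*The programs.* A *sketch* $\hat K$ is $2M/N$ times a vector of nonnegative integers with sum at most $N$. There are at most $(n+1)^N$ sketches. For a given sketch, let $\omega(K,c)$ be the maximum of $|\sum_{u\in U}(K_u-\hat K_u)|$ over all initial segments $U$ of the merit order. This function is convex in $K$. Set $\eta=\varepsilon d/4$ and

$$\hat h_u(c)=\int_0^1R\big(P_u(\hat K,c)+t\hat K_u-2\eta\big)dt,\qquad W(K)=\|(K_u\hat h_u)_u\|_*.$$

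The convex program of the sketch is

$$\min_{K\ge0}\ b\cdot K+\mathbf E[C(K,c)]+\tfrac A2\big(W(K)+\delta\|K\|_\Sigma\big)^2$$

$$\text{s.t.}\quad1\le|K|\le(1+\varepsilon)M,\qquad\mathbf E[(\omega(K,c)-\eta)_+]\le\eta\delta^2.$$

Let $K'$ solve a program whose value is smallest among the feasible programs.

*Each objective bounds $L$ from above.* If $K$ is feasible, the event $\mathcal B=\{\omega>2\eta\}$ has probability at most $\delta^2$. The number $P_u+tK_u$ is a convex combination of the capacities of two initial segments. Outside $\mathcal B$, it thus differs from its counterpart for $\hat K$ by at most $2\eta$. Since $R$ is nonincreasing, $h_u\le\hat h_u+\mathbf 1_{\mathcal B}$. By (B.8), $S(K)\le W(K)+\delta\|K\|_\Sigma$.

*One program has a small value.* Let $K$ be a fleet with $|K|\le M$, and put $K^+=(1+\varepsilon)K$. Draw $N$ independent labels, choosing $u$ with probability $K_u^+/(2M)$ and a dummy label otherwise. The counts define a random sketch.

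The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that the empirical distribution function of $N$ independent draws has uniform error above $y$ with probability at most $2e^{-2Ny^2}$. For fixed $c$, it gives $\mathbf P(\omega(K^+,c)>y)\le2e^{-Ny^2/(2M^2)}$. Put $w=N\eta^2/(2M^2)$, so that $w\ge2\ln(1/\delta)>1$. Integration over $y\ge\eta$ yields

$$\mathbf E[(\omega(K^+,c)-\eta)_+]\le\eta e^{-w}/w\le\eta\delta^2.$$

Averaging over $c$ shows that $K^+$ is feasible for some sketch.

Fix that sketch, and let $k=P_u(K,c)+tK_u$. Outside the event $\mathcal B$ belonging to $K^+$, the argument of $R$ in $\hat h_u$ is at least $(1+\varepsilon)k-\varepsilon d$. If $k\ge d$, this is at least $k$. If $k<d$, then $R(k)=1$. In both cases the integrand of $\hat h_u$ is at most $R(k)$. Hence $\hat h_u\le h_u(K,c)+\mathbf 1_{\mathcal B}$, and

$$W(K^+)\le(1+\varepsilon)\big(S(K)+\delta\|K\|_\Sigma\big).$$

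Since $C(K^+,c)\le C(K,c)$, the objective at $K^+$ is at most the right side of (11). $\square$

### Appendix B.6. Negative correlations

*Proof of Proposition 3.2.* Given nonzero vectors $a_1,\dots,a_m\in\{0,1\}^k$, it is NP-hard to decide whether there are signs $\epsilon_j=\pm1$ with $\sum_j\epsilon_ja_j=0$ (Charikar et al., 2011). We reduce from this problem.

For the given load curve, $Q=\frac34$ and $F(y)=\frac34-(1-y)^2$ on $[\frac12,1]$. Put $a_0=a_{m+1}=0$. Choose target energies $e_0=\frac35$, $e_1=\dots=e_m=\frac1{10m}$ and $e_{m+1}=\frac1{20}$, which sum to $Q$. For $j=0,\dots,m+1$, introduce a pair of technologies with costs

$$c_{j,\pm}=j\Lambda+X_j-Q^{-1}\sum_ie_iX_i\pm a_j\cdot Z,$$

where the $X_j$ and $Z\in\mathbb R^k$ are independent and standard normal.

Let $C^\circ$ be the cost if pairs are dispatched in the order of $j$, with the cheaper member of each pair first. Let $U$ be the largest absolute deviation of a specific cost from its mean. If $U<\Lambda/2$, then $C^\circ=C$. Otherwise

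$$|C^\circ-C|\le(m+1)\Lambda+2U\le(4m+8)U^2/\Lambda.$$

Each specific cost has variance at most $k+4$, so $\mathbf E[U^4]\le3(2m+4)(k+4)^2$. Put $\xi_0=1/(1600m^4k)$. A polynomially large integer $\Lambda$ thus ensures, for all fleets,

$$\|C^\circ-C\|_{L^2}\le\xi_0/(J+2).\tag{B.9}$$

Under $C^\circ$, the capacity $p_j$ before pair $j$ and the energy $E_j$ of that pair are deterministic. For $1\le j\le m$, formula (1) gives, almost surely, $q_{j,+}-q_{j,-}=g_j-w_j\operatorname{sign}(a_j\cdot Z)$, where

$$g_j=F(p_j+K_{j,+})-F(p_j+K_{j,-}),$$

$$w_j=F(p_j+K_{j,+})+F(p_j+K_{j,-})-F(p_j)-F(p_j+K_{j,+}+K_{j,-})\ge0.$$

Up to a constant, therefore,

$$C^\circ=\sum_{j=0}^{m+1}(E_j-e_j)X_j+\sum_{j=1}^mg_j\,a_j\cdot Z-\sum_{j=1}^mw_j|a_j\cdot Z|.$$

The three sums are uncorrelated, by independence and the symmetry of $Z$. Absolute values of centered, jointly normal variables are nonnegatively correlated. Hence

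$$\operatorname{Var}[C^\circ]\ge\sum_j(E_j-e_j)^2+\Big\|\sum_jg_ja_j\Big\|_2^2+\Big(1-\frac2\pi\Big)\sum_jw_j^2.\tag{B.10}$$

Suppose balancing signs exist. Install only member $\epsilon_j$ of pair $j$, and either member of pairs $0$ and $m+1$. Choose capacities of total one such that $E_j=e_j$ for all $j$. Then $w_j=0$ and $g_j=\epsilon_je_j$, so $C^\circ$ is constant. By (B.9), $S^*\le\xi_0/(J+2)$.

Conversely, suppose that $C^\circ$ has standard deviation $\xi<\xi_0$ for some fleet. By (B.10), $|E_j-e_j|\le\xi$ for all $j$. In particular $E_0>\frac12$ and $E_{m+1}>0$, so pairs $1,\dots,m$ occupy load levels within $[\frac12,1]$. There $w_j=2K_{j,+}K_{j,-}$, and (B.10) gives $w_j\le2\xi$.

The smaller member of each of these pairs thus has capacity, and hence energy, at most $\sqrt\xi$. Let $\epsilon_j$ be the sign of the larger member. Since $g_j=\mathbf E[q_{j,+}-q_{j,-}]$, we get $|g_j-\epsilon_je_j|\le2\sqrt\xi+\xi\le3\sqrt\xi$. Using (B.10) once more,

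$$\frac1{10m}\Big\|\sum_j\epsilon_ja_j\Big\|_2\le\xi+3m\sqrt{k\xi}\le4m\sqrt{k\xi}<\frac1{10m}.$$

The integer vector $\sum_j\epsilon_ja_j$ must therefore vanish.

So if no balancing signs exist, (B.9) gives $S^*\ge(J+1)\xi_0/(J+2)$. Any number between $S^*$ and $JS^*$ distinguishes the two cases.

Finally, add one common, independent normal variable of variance $k+4$ to all specific costs. This enforces (N), leaves the merit order unchanged, and raises every fleet's variance by $Q^2(k+4)$. The threshold $Q^2(k+4)+\xi_0^2/4$ then separates the two cases. $\square$
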